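# Symmetry and Dominance Breaking Are Exponentially Stronger than Redundance in Bounded Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The dominance rule was added to pseudo-Boolean proof logging because no efficient way was known to certify symmetry and dominance breaking with redundance-based rules such as those of DRAT. We prove unconditionally that there is no such way when the working memory of the verifier is bounded well below the size of the input, which it may read for free. Our lower bounds allow new variables and deletion of input constraints.

We give explicit pseudo-Boolean formulas in $n$ variables that cutting planes with symmetry breaking refutes in linear length and space $n^{\varepsilon}$, whereas redundance refutations in space $n^{1-\varepsilon}$ have exponential length. Here neither system is charged for storing witnesses. With witnesses charged, we give for every constant $c$ a randomised construction of CNF formulas of size $n^{O(c)}$ that dominance refutes in polynomial length and space $O(n\log n)$, whereas redundance needs exponential length in space $n^c$. The same method yields an exponential length–space trade-off for the full dominance system. We do not separate the rules when space is unrestricted.

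## 1. Introduction

Suppose that every guest at a party claims that some other guest is strictly younger. All the claims have the same form, so we may assume that the first guest is the youngest, and one question then exposes a mistake. This argument never needs more than two ages in memory. A listener who may not appeal to symmetry can instead follow the claims from guest to guest. But without room to keep track of the guests, the only sign of progress is that the ages go down, and large numbers can go down for a very long time. We show that this difference persists in the proof systems used to certify combinatorial solvers.

SAT solvers have traditionally justified their answers in DRAT (Wetzler, Heule, & Hunt, 2014). Its strengthening rule is a special case of *redundance-based strengthening* (Buss & Thapen, 2021; Gocht & Nordström, 2021), in which a witness substitution repairs any solution that violates a new constraint. Only restricted forms of symmetry breaking have been expressed efficiently in this way (Heule, Hunt, & Wetzler, 2015). Bogaerts, Gocht, McCreesh, and Nordström (2023) removed the restrictions by introducing *dominance-based strengthening*, in which the witness only has to improve the solution. This rule is implemented in the checker VeriPB.

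Bogaerts et al. asked whether the new rule is necessary. In particular, they defined *cutting planes with symmetry breaking* and asked whether cutting planes with redundance simulates it efficiently. They also observed that dominance constraints can be derived lazily, at the moment they are needed, and that this seems hard to imitate with redundance.

Kołodziejczyk and Thapen (2024) gave evidence that dominance is the stronger rule. With orders given by linear functions, it yields a system equivalent to the quantified propositional calculus $G_1$, while DRAT is equivalent to extended resolution (Kiesl, Rebola-Pardo, & Heule, 2018). Turning this evidence into a separation by proof size would require superpolynomial lower bounds for extended resolution, and none are known.

A verifier also needs memory, however. Proof space was introduced by Esteban and Torán (2001) and Alekhnovich, Ben-Sasson, Razborov, and Wigderson (2002), and length–space trade-offs have been studied extensively for implicational systems (e.g., Ben-Sasson & Nordström, 2011; Huynh & Nordström, 2012). Recently, de Rezende, Engström, Ghannane, and Risse (2026) proved superpolynomial lower bounds for all tree-like semantic systems whose lines are sufficiently short compared with the formula. These arguments rely on every line being implied by the input, which is exactly what strengthening rules give up.

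### 1.1 Our Contribution

We answer the question of Bogaerts et al. for simulations that must preserve both length and space up to a polynomial. As is usual, the input is read-only and does not count towards space.

- **Symmetry breaking cannot be simulated by redundance** (Theorem 5). A pseudo-Boolean encoding of the party example is refuted by symmetry breaking in length $O(n)$ and space $n^{\varepsilon}$. Redundance refutations in space $n^{1-\varepsilon}$ have length $2^{n^{\Omega(1)}}$. Witnesses are not charged to space in this result.
- **For dominance, the gap survives any fixed polynomial space bound** (Theorem 8). For every constant $c$ there are CNF formulas of size $n^{O(c)}$ with dominance refutations of polynomial length and space $O(n\log n)$, witnesses included. Redundance refutations in space $n^c$, and in particular DRAT refutations, have length $2^{\Omega(\sqrt{n/\log n})}$.
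- **The full system has an exponential trade-off of its own** (Theorem 9). Closely related formulas have polynomial-length resolution refutations, but require length $2^{\Omega(\sqrt{n/\log n})}$ in space $n^c$ even with every rule of Bogaerts et al.

All three lower bounds allow any new variables that fit in memory, free deletion of input constraints, and arbitrary semantic inferences. The last two hold for verifiers that can store polynomially many complete assignments. In all three, the space bound is smaller than the input formula.

Several ingredients come from earlier work. The adversary in Section 4 adapts the familiar black-box adversary for local search. Binary search over memory configurations follows Huynh and Nordström (2012), and a union bound over all short lines against a random formula is used by de Rezende et al. (2026). We use the density-restoring partitions of Göös, Pitassi, and Watson (2020), and Lemma 10 is an elementary relative of the spread lemmas used in lifting by Lovett, Meka, Mertz, Pitassi, and Zhang (2022). What we add is a way to control witnesses and deletions.

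Section 2 fixes notation and Section 3 defines the space model. Section 4 treats symmetry breaking. Section 5 presents the CNF formulas and their short refutations, Section 6 proves the lower bounds for them, and Section 7 lists open problems.

## 2. Preliminaries

A *pseudo-Boolean (PB) constraint* is an integer linear inequality over Boolean literals, and clauses are a special case. *Cutting planes* (Cook, Coullard, & Turán, 1987) derives constraints by literal axioms, positive linear combinations, and division with rounding. It simulates resolution. We identify a block of variables with the number that it encodes in binary, so that $x\neq a$ is a clause when $a$ is a constant. Logarithms are to base 2.

Assignments are total unless we say otherwise. Variables that do not occur in the input are *new*. A *substitution* $\omega$ maps variables to literals or constants. An assignment $\rho$ satisfies $C{\upharpoonright}_\omega$ exactly when $\rho\circ\omega$ satisfies $C$. A *symmetry* of $F$ is a permutation $\sigma$ of the literals that respects negation and has $F{\upharpoonright}_\sigma=F$.

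In *cutting planes with symmetry breaking* (Bogaerts et al., 2023, Section 7), one fixes a list of variables $\vec x$. One may then derive the single inequality expressing $\vec x\preceq_{\mathrm{lex}}\vec x{\upharpoonright}_\sigma$ for any symmetry $\sigma$ of the input.

We often argue *by cases* on a block $x$ of $q$ bits. Given the clauses $A\lor x\neq a$ for $a=0,1,\dots,2^q-1$ in turn, depth-first resolution derives $A$ in $O(2^q)$ steps while storing $q+O(1)$ clauses.

## 3. Proof Checking in Bounded Space

Our upper bounds use cutting planes, but our lower bounds hold in a more liberal model. A *condition* is a Boolean function written as a bit string in any fixed decidable language that contains the PB constraints and the Boolean connectives. We require that a condition of $s$ bits mentions at most $s$ variables. A set of conditions is read as their conjunction.

**Definition 1 (Derivation).** Let $F'$ be a set of input constraints. A *derivation* of a *goal* $E$ from $F'$ and a *premise* $L_0$ is a sequence of conditions $L_0,\dots,L_t$ such that each $L_{h+1}$ is implied by $L_h$ together with at most one constraint of $F'$, and $L_t$ implies $E$. Its length is $t$.

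For a cutting planes derivation, $L_h$ is the conjunction of the lines in memory. In a proof by contradiction, $L_h$ says that the assumption implies these lines. Reverse unit propagation is covered by taking one step per propagation and keeping the propagated literals in memory.

**Definition 2 (Redundance refutation).** A *redundance refutation* of $F$ is a sequence of pairs $(F_i,M_i)$, where $F_i\subseteq F$ is the undeleted input and $M_i$ is a set of stored conditions. It starts with $(F,\emptyset)$ and ends with $\bot\in M_i$. Each step is of one of two kinds.

- A *deletion* replaces $F_i$ and $M_i$ by arbitrary subsets.
- An *addition* adds a condition $C$ to $M_i$. It specifies a witness $\omega$ and, for every $E\in F_i\cup M_i\cup\{C\}$, a derivation of $E{\upharpoonright}_\omega$ from $F_i$ and the premise $M_i\land\neg C$.

Implied constraints are added with the identity witness. This definition covers DRAT, extended resolution, and the system of Bogaerts et al. without the dominance rule. We restate their full system for decision problems in the same notation.

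**Definition 3 (Dominance refutation).** A configuration consists of the undeleted input $F_i$, stored core constraints $K_i$, derived constraints $D_i$, and a preorder $\preceq$ on assignments given by a PB formula. The *core* is $F_i\cup K_i$, and we write $M_i=K_i\cup D_i$. A *dominance refutation* starts with $F$, empty $M_0$ and the trivial preorder, and ends with $\bot\in M_i$. The rules are as follows, where $\rho$ stands for the assignment on which a goal is evaluated.

- *Redundance* adds $C$ to $D_i$ as in Definition 2, with the further goal $\rho\circ\omega\preceq\rho$.
- *Dominance* adds $C$ to $D_i$ with the same premise. Its goals are $E{\upharpoonright}_\omega$ for all $E$ in the core, $\rho\circ\omega\preceq\rho$, and $\rho\not\preceq\rho\circ\omega$.
- Derived constraints may be deleted, or *transferred* (copied) to the core.
- *Checked deletion* removes $C$ from the core if $C$ follows by redundance from the remaining core.
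- *Unchecked deletion* removes any core constraints and empties $D_i$.
- The *order may be changed* when $D_i$ is empty.

The *space* of a refutation is the largest number of bits needed at any moment for the stored conditions, the order, the witness, and the current condition of the running derivation. Recording which input constraints have been deleted is free. The *length* is the number of rule applications and derivation steps. Our lower bounds hold even if a rule application is charged only one plus the length of its longest derivation.

**Fact 4.** In a redundance refutation, every $F_i\cup M_i$ is unsatisfiable. In a dominance refutation, every core is unsatisfiable.

The first claim holds because each step preserves satisfiability. For the second, Bogaerts et al. (2023, Section 3) prove the invariant that a satisfiable core remains satisfiable together with $D_i$. Hence a satisfiable core stays satisfiable at all later times, and $\bot$ cannot be derived.

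## 4. Symmetry Breaking versus Redundance

Let $k,r\ge1$, $N=2^k$ and $b=r+k$. Each *node* $v\in\{0,1\}^k$ has an $r$-bit *label* $x_v$ and a $k$-bit *offset* $p_v$, so there are $n=bN$ variables. Node $v$ *points to* $v\oplus p_v$. Let $\delta(p_v,a)$ be the sum of literals that counts the positions where $p_v$ differs from $a$. The formula $\mathrm{MIN}_{k,r}$ consists of the constraints

$$E_{v,a}:\qquad x_v-x_{v\oplus a}+2^r\,\delta(p_v,a)\ \ge\ 1\qquad\qquad(v,a\in\{0,1\}^k).$$

They say that every node points to a node with a smaller label.

**Theorem 5.** *If witnesses and symmetries are not charged to space, then:*

1. *Cutting planes with symmetry breaking refutes $\mathrm{MIN}_{k,r}$ in length $O(N)$ and space $O(b^3)$.*
2. *Every redundance refutation of $\mathrm{MIN}_{k,r}$ in space $s\le N/(16b)$ has length at least $2^r/3$.*

Taking $r=\lceil N^{\varepsilon/4}\rceil$ for a constant $0<\varepsilon<1$ gives the bounds in the introduction.

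### 4.1 A Refutation by Symmetry Breaking

For each $a$, replacing the variables of every node $v$ by those of $v\oplus a$ is a symmetry. Order assignments lexicographically on the bits of $x_0$. The symmetry then gives $x_a-x_0\ge0$. Adding $E_{0,a}$ and dividing by $2^r$ yields the clause $p_0\neq a$, and arguing by cases on $p_0$ completes the refutation. Memory holds $O(b)$ constraints of $O(b^2)$ bits each. This proves the first part of Theorem 5.

Each symmetry used here is specified by $k$ bits, although listing it variable by variable would take $\Theta(n\log n)$ bits.

### 4.2 A Lower Bound for Redundance

Fix a redundance refutation in space $s\le N/(16b)$. A *fragment* on a set of nodes $U$ is a partial assignment to all new variables, the offsets and labels of $U$, and the labels of the nodes to which $U$ points. It is *$T$-good* for $F_i$, where $0\le T<2^r$, if all its labels are at least $T$ and it satisfies every $E_{v,a}\in F_i$ with $v\in U$.

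Restricting a $T$-good fragment to a smaller set of nodes keeps it $T$-good. If $T\ge1$, we can also *extend* it to a $(T-1)$-good fragment on any $U'\supseteq U$ with $|U'|<N/2$. To do so, give label $T$ to the unlabelled nodes of $U'$, give label $T-1$ to some node $w$ that is still unlabelled, and let all of $U'\setminus U$ point to $w$. The loss is one unit, however many nodes are added.

**Lemma 6.** *Let $\pi$ be a $T$-good fragment for $F_i$ on $U$, with $|U|+2s+2<N/2$. Consider a derivation from $F_i$ of length at most $T$ and space at most $s$, whose premise and goal mention no nodes outside $U$. If $\pi$ satisfies the premise, then it satisfies the goal.*

*Proof.* We construct $(T-h)$-good extensions $\pi_h$ of $\pi$ that satisfy $L_h$ and are fragments on $U$ together with the nodes of $L_h$. Start with $\pi_0=\pi$. Given $\pi_h$, extend it to the nodes of $L_{h+1}$ and of the input constraint used in this step. The extension satisfies $L_h$ and that constraint, and hence $L_{h+1}$. Restrict it to obtain $\pi_{h+1}$. The last fragment satisfies the goal and agrees with $\pi$ on the variables of the goal. ∎

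A witness may change all labels at once. The next lemma shows that it nevertheless cannot lower them by much more than the length of its own justification.

**Lemma 7.** *Suppose that step $i$ adds $C$ with witness $\omega$, using derivations of length at most $t$. Suppose that some $T$-good fragment on the nodes of $M_i$ satisfies $M_i$, where $T\ge t+3$. Then some $(T-t-3)$-good fragment on the nodes of $M_{i+1}$ satisfies $M_{i+1}$.*

*Proof.* Extend the fragment to the set $B$ of nodes of $M_{i+1}$. If it satisfies $C$, we are done, so assume that it satisfies $M_i\land\neg C$.

The *image* of a variable $x$ is the value of $\omega(x)$. For a set of nodes $Y$, let $\omega(Y)$ be the set of nodes whose variables occur in $\omega(x)$ for some variable $x$ of $Y$. Thus $|\omega(Y)|\le b|Y|$.

Extend a second time, to cover $\omega(B)$ and to determine the images of the new variables in $M_{i+1}$. Let $B'$ consist of $B$ and the nodes to which $B$ points under the image offsets. Extend a third time to cover $\omega(B')$. The result is a $(T-3)$-good fragment $\pi^*$ on a set $U^*$ of at most $2s+2bs$ nodes. We will apply Lemma 6 to sets with at most $2b$ further nodes, and its size condition holds because $4s+2bs+2b+2\le7bs<N/2$.

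The images under $\pi^*$ define a fragment $\pi'$ on $B$, where irrelevant new variables are set to 0. By Lemma 6, $\pi'$ satisfies $M_{i+1}$ and all constraints of $F_i$ at nodes of $B$. If all its labels are at least $T-t-3$, we are done. Otherwise its least label is some $\mu\le T-t-4$, attained at a node $m\in B'$. We show that $F_i\cup M_{i+1}$ is then satisfiable, contrary to Fact 4.

Call $v$ *loose* if some $E_{v,a}$ is missing from $F_i$. We claim that if $u\in B'\setminus B$ has label $\mu$ in $\pi'$, then either $u$ is loose, or $\mu\ge1$ and some node outside $B'$ is loose.

To see this, follow the image offsets from $u_0=u$. At step $h$ we hold a $(T-3-h)$-good extension of $\pi^*$ on $U^*\cup\omega(\{u_h\})$, under which $u_h$ has image label at most $\mu-h$. In particular, $h\le\mu$. If $u_h$ is not loose, let $u_{h+1}$ be the node to which it points under its image offset, and extend to cover $\omega(\{u_{h+1}\})$. Since $T-4-h\ge t$, Lemma 6 shows that the image label of $u_{h+1}$ is smaller than that of $u_h$. Restrict the fragment and continue.

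Labels are non-negative, so the walk reaches a loose node $u_h$. If $h\ge1$, its image label is below $\mu$, so $\mu\ge 1$ and $u_h\notin B'$. This proves the claim.

Now complete $\pi'$ as follows.

- Every loose node outside $B$ takes an offset whose constraint is deleted. If it lies outside $B'$, it takes label 0.
- All other nodes outside $B'$ take label $2^r-1$.
- A non-loose node outside $B$ points to $m$ if its label exceeds $\mu$. Otherwise the claim applies, and it points to a loose node outside $B'$.

This assignment satisfies $F_i\cup M_{i+1}$. ∎

*Proof of Theorem 5, second part.* A fragment on no nodes is $(2^r-1)$-good. Deletions cost nothing, and by Lemma 7 an addition costs at most $t+3\le3(t+1)$. If the length were below $2^r/3$, some fragment would therefore satisfy the final set of conditions, which contains $\bot$. ∎

## 5. Dominance Breaking versus Polynomial Space

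The adversary in Section 4 needs nodes that the verifier has forgotten, so it fails once memory can mention every variable. To go further, we hide the meaning of the variables in a random table that is too large to store.

### 5.1 The Formulas

Fix an integer $c\ge3$, let $r$ be a sufficiently large power of two, and set

$$W=128r-1,\qquad \kappa=r^{3c+15},\qquad Q=\kappa^{20}.$$

The node set $V$ consists of the nodes $(\ell,a)$ for *layers* $1\le\ell\le r$ and indices $0\le a<W$, together with a *root* $\star$ in layer $r+1$. Let $N=|V|$.

Each node $v$ has a block of variables $z_v$ encoding a *key* in $[Q]=\{0,\dots,Q-1\}$. There are also *registers* $y_1,\dots,y_r$ with values in $\{0,\dots,W\}$. The registers *visit* $(\ell,a)$ if $y_\ell=a$, and otherwise *avoid* it. They always avoid the root. The number of variables is $n=\Theta(r^2\log r)$, so $\kappa\ge n^{c+5}$.

A *cell* is a pair $(v,\alpha)\in V\times[Q]$. A *colouring* $\chi$ gives every cell a *target* in $\{0,\dots,W\}$ and a *guard*, which is either a literal over the $z$-variables or the constant 1. The number $\Gamma$ of colours is at most $n^2$. A cell with target $W$ is *inactive*. A cell in layer $\ell$ with target $a<W$ is *active* and, if $\ell\ge2$, *points to* $(\ell-1,a)$.

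Write $[v{:}\alpha]$ for the conjunction of $z_v=\alpha$ and the guard of $(v,\alpha)$. The formula $F_\chi$ has the following clauses, with tautologies omitted.

| Type | Clause | Included when |
|---|---|---|
| guard | $z_v\ne\alpha\lor\lambda$ | $(v,\alpha)$ has guard $\lambda$ |
| root | $\neg[\star{:}\alpha]$ | $(\star,\alpha)$ is inactive |
| pointer | $\neg[u{:}\alpha]\lor\neg[v{:}\beta]$ | $(u,\alpha)$ points to $v$ and $(v,\beta)$ is inactive |
| bottom | $\neg[v{:}\alpha]$ | $(v,\alpha)$ is active and in layer 1 |
| register | $\neg[v{:}\alpha]\lor y_\ell\ne a\lor y_{\ell-1}\ne d$ | $v=(\ell,a)$, $\ell\ge2$, and $(v,\alpha)$ has target less than $d\le W$ |

Let $G_\chi$ be $F_\chi$ without the register clauses. Both formulas have size $n^{O(c)}$.

The formula $G_\chi$ claims that a path of active cells starts at the root and never ends. The register clauses say that the node visited in layer $\ell$ has target at least $y_{\ell-1}$, so the registers can record the state of a depth-first search. The guards will prevent witnesses from changing keys. Because the other clauses are conditioned on the guards, the guard clauses cannot simply be thrown away.

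**Theorem 8.** *For every $\chi$, the formula $F_\chi$ has a dominance refutation of length $n^{O(c)}$ and space $O(n\log n)$ that uses cutting planes derivations, lexicographic orders, and no new variables. For all but a $2^{-n}$ fraction of colourings, every redundance refutation of $F_\chi$ in space $n^c$ has length greater than $2^{r/4}=2^{\Omega(\sqrt{n/\log n})}$.*

**Theorem 9.** *For every $\chi$, the formula $G_\chi$ has a resolution refutation of length $n^{O(c)}$. For all but a $2^{-n}$ fraction of colourings, every dominance refutation of $G_\chi$ in space $n^c$ has length greater than $2^{r/4}$.*

Arguing by cases on all variables refutes either formula in space $O(n^2\log n)$, so both lower bounds are true trade-offs.

### 5.2 Short Refutations

Every non-guard clause, with its guard literals removed, follows from at most three input clauses. We use these unguarded versions freely.

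For $G_\chi$, derive $z_u\ne\alpha$ for every active cell $(u,\alpha)$, working upwards. In layer 1 this is a bottom clause. If $(u,\alpha)$ points to $v$, argue by cases on $z_v$. Inactive keys are excluded by pointer clauses, and active keys have been excluded already. The root clauses then exclude all remaining keys of the root. This proves the upper bound in Theorem 9.

For $F_\chi$, argue by cases on $z_\star$, keeping the $O(\log Q)$ clauses of this case analysis in the core. We must derive $z_\star\ne\alpha$ for each $\alpha$. If $(\star,\alpha)$ is inactive, this is a root clause. Otherwise, let it point to $(r,a)$. Empty the derived set, and load the lexicographic order on the literals encoding

$$(\,y_r\oplus a,\ W-y_{r-1},\ \dots,\ W-y_1\,).$$

First, derive each bit of $y_r=a$ by dominance. The witness sets $y_r$ to $a$ and all other registers to 0. It satisfies every register clause, leaves the rest of the core untouched, and strictly decreases any assignment with $y_r\ne a$.

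Next, for $\ell=1,\dots,r-1$ in turn, derive $y_\ell\ne d$ by dominance for each $d<W$, and combine these clauses into unit clauses expressing $y_\ell=W$. The witness sets $y_\ell$ to $d+1$ and all lower registers to 0, which strictly decreases any assignment with $y_\ell=d$.

The only non-trivial core goals come from register clauses of cells $(u,\gamma)$ with $u=(\ell+1,a')$ and target $e\le d$. For these we must refute $y_{\ell+1}=a'\land y_\ell=d\land z_u=\gamma$. If $e<d$, a register clause does so. If $e=d$, argue by cases on the key of $(\ell,d)$:

- An inactive key violates a pointer clause.
- An active key violates a bottom clause if $\ell=1$. If $\ell>1$, it violates a register clause, since $y_{\ell-1}=W$ has been derived.

Finally, with $y_r=a$ and $y_{r-1}=W$, the same case analysis on the key of $(r,a)$ gives $z_\star\ne\alpha$.

All order goals follow by adding literal axioms, because the first differing bit outweighs the later ones. The length is polynomial in $Q$. The largest objects stored are $O(1)$ order inequalities of $O(r^2\log^2r)=O(n\log n)$ bits. This proves the upper bound in Theorem 8.

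## 6. Lower Bounds in Polynomial Space

### 6.1 Simple Objects and Random Colourings

Call a finite object *simple* if it is output by a program of at most $n^{c+1}$ bits on a fixed universal machine. The program has no access to $\chi$ and no time bound.

Every set and function to which we apply Lemma 10 is computed from one transcript of $O(r)$ items, each of $O(n^c)$ bits. An item is a memory state of the refutation, a single input clause, a list of nodes and keys, or the list of undeleted register clauses of $O(r)$ cells. When we choose an assignment with a given property, we take the lexicographically first one on the variables involved and set all other variables to 0. Since $r=o(n)$, all these objects are simple. It does not matter that our choice of transcript depends on $\chi$.

A *request* prescribes the colours of at most $N+1$ cells, and $\chi$ *fulfils* it if these cells have the prescribed colours. A non-empty multiset of requests is *spread* if every set $B$ of cells is contained in the domain of at most a $\kappa^{-|B|}$ fraction of them.

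**Lemma 10.** *With probability at least $1-2^{-n}$, a uniformly random colouring fulfils some request in every simple spread multiset.*

*Proof.* Fix a spread multiset, and let $m=\lfloor\kappa/(\Gamma(N+1))\rfloor\ge n^{c+2}$. Place each cell independently in one of $m$ random groups. Write $|R|$ for the number of cells of a request $R$. For a group $g$, let $Z_g$ be the average over $R$ of

$$(\Gamma m)^{|R|}\cdot\mathbf 1[\,R\text{ is fulfilled and all its cells lie in }g\,].$$

Then $\mathbb E Z_g=1$. Two requests that share $h$ cells contribute at most $(\Gamma m)^h$ to the second moment. Summing over the possible sets $B$ of shared cells gives

$$\mathbb E Z_g^2\ \le\ \max_R\sum_{B\subseteq\operatorname{dom}R}\Big(\frac{\Gamma m}{\kappa}\Big)^{|B|}\ \le\ \Big(1+\frac1{N+1}\Big)^{N+1}\ \le\ e.$$

Hence $\Pr[Z_g>0]\ge1/e$. Fix a grouping for which the conditional probabilities of these $m$ events sum to at least $m/e$. The events now depend on disjoint sets of cells, so they are independent, and all of them fail with probability at most $e^{-m/e}$. A union bound over fewer than $2^{n^{c+1}+1}$ programs finishes the proof. ∎

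From now on, fix a colouring as in Lemma 10. Towards a contradiction, fix also a redundance refutation of $F_\chi$ or a dominance refutation of $G_\chi$, of length at most $2^{r/4}$ and space $n^c$.

### 6.2 Positions

**Definition 11 (Position).** A *position* at *stage* $t\le r$ consists of a simple set $X\subseteq[Q]^V$, a set $I\subseteq V$ on which all $z\in X$ agree, and a *frontier* node $v\notin I$ in layer $r+1-t$. The cells $(u,z_u)$ with $u\in I$ are called *fixed*. We require the following.

1. For $J\subseteq V\setminus I$, no value of $z_J$ is taken by more than a $Q^{-|J|/2}$ fraction of $X$.
2. There is one active fixed cell in each layer above $v$. Each points to the node of the next, and the last points to $v$. All other fixed cells are inactive.
3. The guards of the fixed cells are true throughout $X$.
4. $|X|\ge Q^{N-|I|/2-3t-1}$.

Since $|X|\le Q^{N-|I|}$, item 4 gives $|I|\le6t+2\le8r$. The *lower half* of a layer consists of the nodes with index below $64r$, and the *upper half* consists of the rest.

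**Lemma 12.** *Let $(X,I,v)$ be a position at stage $t<r$. Let $Y\subseteq X$ be simple with $|Y|\ge\kappa^{-7}|X|$, let $y$ be a simple map from $Y$ to register values, and let $H$ be either half of the layer below $v$. Then there is a position $(X',I',v')$ at stage $t+1$ with $X'\subseteq Y$, $I'\supseteq I\cup\{v\}$ and $v'\in H$, such that $y(z)$ avoids $v'$ for all $z\in X'$.*

*Moreover, let $w$ be a node and $\lambda$ a guard that is true throughout $Y$. Let $\tau:Y\to[Q]$ be simple and take no value on more than a $1/(16\kappa)$ fraction of $Y$. Then we can also ensure that $\tau$ has a constant value $\alpha$ on $X'$ and that $(w,\alpha)$ has guard $\lambda$.*

*Proof.* If $w,\lambda,\tau$ are not given, take $w=v$, $\lambda=1$ and $\tau(z)=z_v$. By item 1, this $\tau$ takes no value on more than a $\kappa^{-3}$ fraction of $Y$.

Split $H$ into two parts of at least $31r$ nodes each. Registers visit at most one node per layer. So for one part $H'$, the set $Y_1$ of those $z\in Y$ for which $y(z)$ avoids all of $H'$ contains at least half of $Y$.

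Divide $Y_1$ into at most $Q^2$ classes according to $(z_v,\tau(z))$. From each class remove *pieces* as follows, for as long as the remainder $R$ has at least $|Y_1|/(2Q^2)$ elements. Choose a maximal, possibly empty, set $J\subseteq V\setminus(I\cup\{v\})$ such that some value of $z_J$ is taken by at least a $Q^{-|J|/2}$ fraction of $R$. The vectors of $R$ with this value form the next piece.

With $I'=I\cup\{v\}\cup J$, the piece satisfies item 1 by maximality. Its size is at least

$$Q^{-|J|/2}\cdot\frac{\kappa^{-7}|X|}{4Q^2}\ \ge\ Q^{-|J|/2-3}|X|,$$

so it satisfies item 4 at stage $t+1$, and $|I'|\le8r$.

The pieces cover at least half of $Y_1$. By averaging, there is $v'\in H'$ such that the pieces with $v'\in I'$ hold at most an $8/31$ fraction of the covered vectors. Let $Y^*$ be the union of the other pieces. Then $|Y^*|\ge|Y|/8$.

For each $z\in Y^*$, request that $(v,z_v)$ points to $v'$, and that $(u,z_u)$ is inactive for every $u$ in the set $J$ of its piece. If $(w,\tau(z))$ is not among these cells, request that it is inactive as well. Request the guard $\lambda$ for all these cells.

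We check that this multiset is spread. A non-empty set $B$ can lie in the request of $z$ in two ways.

- All its cells have the form $(u,z_u)$ with $u\notin I$. By item 1, this happens for at most an $8\kappa^7Q^{-|B|/2}$ fraction of $Y^*$.
- One of its at most two cells at $w$ is $(w,\tau(z))$, and all its other cells have the form above. This fraction is at most $1/(2\kappa)$ if $|B|=1$, and at most $16\kappa^7Q^{-(|B|-1)/2}$ otherwise.

Since $Q^{1/2}=\kappa^{10}$, the total is at most $1/\kappa$ for $|B|=1$, and at most $24\kappa^{17-10|B|}\le\kappa^{-|B|}$ for $|B|\ge2$.

By Lemma 10, the request of some $z$ is fulfilled. The piece containing this $z$ satisfies items 2 and 3 and is the required $X'$. ∎

### 6.3 Implicational Reasoning

At a given position, register values are *admissible* for $F_i$ if they falsify no register clause of $F_i$ that belongs to a fixed cell. By item 3, this does not depend on the choice of $z\in X$. They are *safe* if they are admissible and avoid the frontier.

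A *family* is a simple map $\rho$ that sends each $z\in X$ to an assignment extending $z$. It is *safe* if all its register values are.

To *pass to* a subset $Y$ means to apply Lemma 12 with the registers of the current family. This keeps a safe family safe, because the old frontier is avoided and the other newly fixed cells are inactive and have no register clauses. Inadmissible register values remain inadmissible at all later positions.

**Lemma 13.** *Let $\rho$ be a family that is safe for $F_i$ at a position of stage at most $3r/4$. Consider any derivation from $F_i$ occurring in the refutation. It is impossible that every $\rho(z)$ satisfies its premise and falsifies its goal.*

*Proof.* Otherwise every $\rho(z)$ satisfies the first condition of the derivation and falsifies the last. Perform a binary search, each time passing to a majority of $X$ on which the middle condition has a constant value. After at most $r/4$ stages, there is an $h$ such that every $\rho(z)$ satisfies $L_h$ and falsifies $L_{h+1}$.

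Hence a single clause of $F_i$ is falsified by every $\rho(z)$. The keys in this clause are constant on $X$, so its cells are fixed by item 1. But item 3 rules out a guard clause, item 2 rules out a root, pointer or bottom clause, and admissibility rules out a register clause. ∎

### 6.4 Deletions and Witnesses

Call $z\in[Q]^V$ *lost at time $i$* if no assignment extending $z$ satisfies $M_i$. For a node $w$, let $P^i_w$ be the set of keys $\alpha$ such that at least a quarter of all $z$ with $z_w=\alpha$ are lost at time $i$. This set is determined by $M_i$.

The set of deleted clauses need not be simple. The next lemma confines the deleted guard clauses to the simple sets $P^i_w$.

**Lemma 14.**

1. *If the guard clause of $(w,\alpha)$ has been deleted by time $i$, then $\alpha\in P_w^i$.*
2. *If $|P_w^i|\ge\kappa$, then some position at stage at most 2 consists of vectors lost at time $i$.*

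*Proof.* For the first claim, suppose that $\alpha\notin P^i_w$. The guard clause is not a tautology, so the guard is false for at least half of the $z$ with $z_w=\alpha$. Let $Y$ be the set of those that also are not lost. Then $|Y|\ge Q^{N-1}/4$.

For $z\in Y$, choose an extension $\rho(z)$ satisfying $M_i$. Choose also a path from the root to $w$, with one node per layer, whose intermediate nodes are avoided by the registers of $\rho(z)$. For every $u\ne w$, request that $(u,z_u)$ has guard 1, points to the next node if $u$ is on the path, and is inactive otherwise. A non-empty set $B$ of cells occurs in at most a $4Q^{-|B|}\le\kappa^{-|B|}$ fraction of these requests, so the request of some $z$ is fulfilled.

For this $z$, every conjunction $[w{:}\beta]$ is false, so all non-guard clauses involving a cell of $w$ hold. Elsewhere, the active cells form a path from the root to $w$ that the registers avoid. Thus $\rho(z)$ satisfies every input clause except the deleted guard clause. It therefore satisfies $F_i\cup M_i$, contrary to Fact 4.

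For the second claim, the one-cell requests indexed by $P_w^i$ are spread. So some $\alpha\in P^i_w$ gives a cell with guard 1 that is inactive if $w\ne\star$ and active if $w=\star$. The set of all $z$ with $z_w=\alpha$ is then a position at stage 0 or 1, with $I=\{w\}$. Apply Lemma 12 to its lost vectors. ∎

Let $i^*$ be the first time at which some position of stage at most 2 consists of lost vectors. Nothing is lost at time 0 and everything is lost at the end, so $i^*$ exists and is positive. For $i<i^*$, Lemma 14 gives $|P^i_w|<\kappa$ for all $w$. We can now show that, before time $i^*$, witnesses cannot change the keys throughout a position.

**Lemma 15.** *Consider a step at time $i<i^*$ with witness $\omega$. Suppose that its goals include $E{\upharpoonright}_\omega$ for all $E\in F_i\cup K$, where $K\subseteq M_i$ and $F_i\cup K$ is unsatisfiable. Let $\mathcal H$ be a set of at most $\kappa$ of its goals. Then no position of stage less than $3r/4$ has a family $\rho$, safe for $F_i$, such that for every $z\in X$:*

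- *$\rho(z)$ satisfies the premise of the step, and*
- *either $\rho(z)$ falsifies a goal in $\mathcal H$, or the key vector $z'$ of $\rho(z)\circ\omega$ differs from $z$.*

*Proof.* Suppose that there is such a family. No goal is falsified on a $\kappa^{-7}$ fraction of $X$, since passing to that set would contradict Lemma 13. Hence the goals in $\mathcal H$ account for less than half of $X$, and $z'\ne z$ on the rest. Choose a literal $\lambda$ for which the set $Y_0$ of all $z\in X$ with $\lambda$ true on $z$ and false on $z'$ has size at least $|X|/(4n)$.

Call a cell $(w,\alpha)$ *heavy* if $\alpha\in P_w^i$, or if $z'_w=\alpha$ for more than a $\kappa^{-2}$ fraction of $Y_0$. There are at most $2N\kappa^2$ heavy cells. A pair of cells has at most one pointer clause, and a cell has at most $W+2$ other clauses. So there are at most $\kappa^5$ constraints that belong to $K$ or are input clauses with only heavy cells.

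Each $\rho(z)\circ\omega$ falsifies some member of $F_i\cup K$. If all the cells $(w,z'_w)$ are heavy, that member is one of these $\kappa^5$ constraints. This therefore happens for at most $\kappa^{-2}|X|\le|Y_0|/2$ vectors $z$.

Consequently, for some node $w$, the set $Y$ of $z\in Y_0$ for which $(w,z'_w)$ is not heavy has size at least $|Y_0|/(2N)\ge\kappa^{-7}|X|$. The map $\tau(z)=z'_w$ takes no value on more than a $2N\kappa^{-2}\le1/(16\kappa)$ fraction of $Y$.

Pass to $Y$ using the second part of Lemma 12. At the new position, $z'_w$ has a constant value $\alpha$, and $(w,\alpha)$ has guard $\lambda$. Every $\rho(z)\circ\omega$ thus falsifies the guard clause $E$ of this cell. The cell is not heavy, so $E\in F_i$ by Lemma 14. Now every $\rho(z)$ falsifies the goal $E{\upharpoonright}_\omega$, contradicting Lemma 13. ∎

### 6.5 The Lower Bound for Redundance

*Proof of Theorem 8.* We maintain a position and times $i_1<i_2\le i^*$ with two properties.

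- **(L)** Some family is safe for $F_{i_1}$, and all its assignments satisfy $M_{i_1}$.
- **(R)** No assignment extending a vector in $X$ both satisfies $M_{i_2}$ and has registers admissible for $F_{i_2}$.

Start with $i_1=0$, $i_2=i^*$, and a position consisting of vectors lost at time $i^*$. Property (L) holds with all registers set to $W$, since they then visit no node. Property (R) is inherited by all later positions.

Let $i$ be the midpoint of the two times, and let the frontier $v$ lie in layer $\ell$. Call an assignment *eligible* if it satisfies $M_i$ and its registers are admissible for $F_i$ at the current position. There are two cases.

1. At least half of the $z\in X$ have an eligible extension that avoids $v$ or has $y_{\ell-1}<64r$. Apply Lemma 12 to these vectors and extensions, with $H$ the upper half. The cell fixed at $v$ has target at least $64r$, so the extensions remain admissible. They also avoid the new frontier, and we set $i_1=i$.

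2. For at least half of the $z\in X$, every eligible extension visits $v$ and has $y_{\ell-1}\ge64r$. Pass to these vectors with the old family and with $H$ the lower half. Every extension that is still eligible now avoids the frontier. If at least half of the remaining vectors have an eligible extension, pass to them with these extensions as the family, and set $i_1=i$. Otherwise pass to the vectors with no eligible extension, keep the old family, and set $i_2=i$.

After at most $r/4$ rounds we have $i_2=i_1+1$, at a stage of at most $r/2+2$. Write $i=i_1$, and let $\rho$ be the family from (L).

By (R), step $i$ cannot be a deletion. So it adds some $C$ with a witness $\omega$, and by (R) again, every $\rho(z)$ falsifies $C$. If $\rho(z)\circ\omega$ has key vector $z$, then (R) shows that it falsifies a member of $M_{i+1}$ or a register clause of $F_i$ at a fixed cell. There are at most $n^c+NW\le\kappa$ such constraints. Taking the corresponding goals as $\mathcal H$, with $K=M_i$, contradicts Lemma 15. ∎

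### 6.6 The Lower Bound for the Full System

The formula $G_\chi$ has no register clauses, so admissibility is vacuous. We localise the soundness invariant of Bogaerts et al. to a single key vector.

*Proof of Theorem 9.* Call $z$ *intact at time $i$* if both of the following hold:

- some extension of $z$ satisfies $K_i$;
- for every extension $\rho$ of $z$ satisfying $K_i$, some extension $\sigma\preceq\rho$ of $z$ satisfies $K_i\cup D_i$.

This property is determined by the memory at time $i$. All vectors are intact at time 0, and lost vectors are not intact. Starting from the position that defines $i^*$, a binary search with Lemma 12 gives a time $i<i^*$ and a position of stage at most $r/4+2$ whose vectors are all intact at time $i$, and none at time $i+1$.

Intactness is preserved by deleting input or derived constraints and by transfers. It is also preserved by unchecked deletions and order changes, which leave the derived set empty. So step $i$ is a redundance step, a dominance step, or the checked deletion of some $C\in K_i$. Let $\omega$ be its witness, and let $\mathcal H$ be the set of its goals that do not come from input clauses. Then $|\mathcal H|\le\kappa$.

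Suppose that for some $z\in X$, every extension $\sigma$ of $z$ satisfying the premise also satisfies $\mathcal H$, and $\sigma\circ\omega$ again extends $z$. We show that $z$ stays intact. Let $\rho$ extend $z$ and satisfy $K_{i+1}$.

- For redundance, take an extension $\sigma\preceq\rho$ satisfying $K_i\cup D_i$. Either $\sigma$ or $\sigma\circ\omega$ satisfies these constraints together with $C$, and is $\preceq\rho$.
- For dominance, take such a $\sigma$ minimal in the strict order. This is possible because the order depends on finitely many variables. If $\sigma$ falsified $C$, then $\sigma\circ\omega$ would be a strictly smaller extension satisfying $K_i$. Intactness at time $i$ would then contradict minimality. So $\sigma$ satisfies $C$.
- For checked deletion, either $\rho$ or $\rho\circ\omega\preceq\rho$ satisfies $K_i$, and we apply intactness at time $i$.

Since no vector of $X$ stays intact, every $z\in X$ has an extension $\rho(z)$ that satisfies the premise and either falsifies a goal in $\mathcal H$ or has its keys changed by $\omega$. One more application of Lemma 12 makes this family avoid the frontier, and hence safe. The core $F_i\cup K_i$ is unsatisfiable by Fact 4, so Lemma 15 applies with $K=K_i$ and gives a contradiction. ∎

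## 7. Conclusion

We have shown that redundance-based strengthening cannot replace symmetry breaking or dominance-based strengthening while preserving both length and space up to a polynomial, even with new variables and unrestricted deletion. The dominance rule can refer to a minimal solution of the whole input without storing any record of how that solution is reached. On our formulas, a redundance proof must either store far more or take exponentially many steps. The full dominance system is itself subject to an exponential trade-off.

The question for proof size alone is not settled here. Our lower bounds allow semantic inferences, so they necessarily stop before the space reaches the size of the input. At that point a verifier could load the whole formula and infer contradiction in one step.

Two further questions seem approachable. The witnesses in Theorem 8 are not symmetries, and we do not know whether symmetry breaking alone beats redundance when the space may be any fixed polynomial in the number of variables. Also, Theorems 8 and 9 rely on the colouring having no short description. Explicit formulas with the same behaviour would require an argument that uses the syntax of the proof rules.
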